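# Adaptive Data Analysis from a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An independent sample of size $T$ can answer about $T^2$ adaptively chosen statistical queries. For a trajectory of a Markov chain, known methods either answer about $T$ queries or discard a full mixing time between observations. The mixing time can be arbitrarily large even when the spectral gap is constant.

We show that the spectral gap alone determines the worst-case answer. At constant accuracy, $\tilde\Theta(\sqrt k/\gamma)$ steps of a stationary chain with gap $\gamma$ are necessary and sufficient for $k$ adaptive queries, with no dependence on the state space. Our mechanism adds Gaussian noise to averages over a subsample, whose blocks are separated by Markov quilts at every scale. Its transcript is close in total variation to the transcript on independent data, even when the subsample is far from independent. Differential privacy does not explain this: we exhibit a private algorithm that overfits the same subsample completely.

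## 1 Introduction

An analyst who chooses each query after seeing earlier answers can overfit a dataset. For independent records, noise addition answers $k$ such queries from $\tilde O(\sqrt k)$ records [DFH+15a, BNS+16], and this is optimal at constant accuracy [HU14, SU15].

How many queries can be answered when the records are correlated? Bassily and Freund [BF16] showed that concentration of the queries supports linearly many. Kontorovich, Sadigurschi and Stemmer [KSS22] recovered the quadratic rate when a record is nearly independent of all the others in total variation. Rapoport, Cohen and Stemmer [RCS25] pose the general problem as their Question 1.1. They prove that noise addition cannot pass the linear barrier from Hoeffding-type concentration alone, and conclude that further structure or new algorithms are needed.

We settle the question for Markov chains with a spectral gap $\gamma$, the standard assumption for estimating *fixed* queries from a trajectory [Gil98]. To our knowledge, two bounds were available. Using a fresh segment for each query takes $\tilde O(k/\gamma)$ steps. Thinning the chain until it is nearly independent takes $\tilde O(\sqrt k\,t_{\rm mix})$ steps. The mixing time $t_{\rm mix}$ can be of order $\log(1/\pi_{\min})/\gamma$, where $\pi_{\min}$ is the least stationary probability. On large state spaces, therefore, the linear barrier still stood.

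Our starting point is the Markov quilt of Song, Wang and Chaudhuri [SWC17]. They separate nearby records from remote ones, control the nearby records with noise, and bound the influence that crosses the separator. Their spectral bound needs separators of width about $\log(1/\pi_{\min})/\gamma$, because the influence is measured after conditioning on a single state.

An analyst who sees only noisy sums cannot condition so sharply. If the total privacy budget is $\epsilon^2$, the answers tilt the law of $m$ independent records by a factor of only $\exp(\tilde O(1+m\epsilon^2))$. We show that this exponent can replace $\log(1/\pi_{\min})$. Larger blocks need wider quilts, but there are fewer of them, so all the quilts fit in a short trajectory. Our results are the following.

- We give a condition on maximal correlations, called a *quilt tree*, under which adaptive Gaussian sum queries cannot distinguish a correlated sample from an independent one.
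- We answer $k$ adaptive queries to accuracy $\alpha$ from $\tilde O(\sqrt k/(\gamma\alpha^2))$ steps of any stationary chain with gap $\gamma$. The result extends to hidden Markov models and other $\rho$-mixing sequences.
- We prove that the dependence on $k$ and $\gamma$ is optimal for all mechanisms, up to logarithms, and that the quilt tree condition is nearly tight.
- We show that differential privacy does not imply generalization under a spectral gap.

### 1.1 Related Work

The closest work is [KSS22], which treats Markov chains by skipping observations until their *Gibbs dependence* is small. For the chains in Section 5.1, every subsample of two or more records has Gibbs dependence close to one. Private algorithms that leak or overfit on other correlated distributions appear in [De12, RRST16, KSS22]. The best dependence on $\alpha$ is a separate question even for independent data; see [GLL+26] for recent work. We do not optimize it.

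Besides quilts, our proof borrows several ideas. The recursion over a binary tree follows Impagliazzo, Nisan and Wigderson [INW94], and charging such a recursion for information is in the spirit of [RR99]. Hoza and Klivans [HK18] use a generator of this type to save randomness across adaptive rounds, whereas our tree runs over the records of one reused sample. Cantor-like blocks of a mixing sequence appear in [MPR09]. Our product tests are transcript-dependent versions of the Fourier shapes of [GKM15]. Lemma A.1 is a Gaussian form of the max-information bounds of [DFH+15b, RRST16], and Lemma A.2 uses multiplicative weights as in [HR10].

Our lower bound uses the one-time pads of [HU14, SU15] and the fingerprinting identity, as in [BSU17]. Scoring a list of candidate datasets also drives the attack on noise addition in [RCS25].

## 2 The Setting

Two applications illustrate the difference between a spectral gap and fast mixing.

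**Example 1: Reusing a Simulation.** A Markov chain Monte Carlo run is stored after burn-in. A scientist estimates one observable after another, choosing each in light of the last. The state space is exponentially large, and the mixing time may exceed $1/\gamma$ by a factor of the dimension.

**Example 2: Expander Sampling.** Strings of $b$ bits are sampled by a walk on a constant-degree expander. The gap is constant, while the mixing time is $\Theta(b)$.

### 2.1 The Framework

The records $X_1,\dots,X_T$ take values in a space $\mathcal X$. They have a common marginal $\pi$, which the mechanism does not know. In round $t=1,\dots,k$, the analyst picks $\phi_t:\mathcal X\to[0,1]$ and receives an answer $a_t$. The analyst may know the law of the data and is computationally unbounded.

**Definition 2.1 (Accuracy).** A mechanism is $(\alpha,\beta)$-accurate for a class $\Theta$ of laws if, for every law in $\Theta$ and every analyst,
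$$P\Big(\max_t|a_t-\pi(\phi_t)|>\alpha\Big)\le\beta .$$

**Definition 2.2 (Maximal Correlation and Gap).** Let $\rho(X_A;X_B)$ be the supremum of $\operatorname{Cov}(f(X_A),f'(X_B))$ over real functions $f,f'$ of variance at most one. Put
$$\rho(g)=\max_s\rho(X_{\le s};X_{\ge s+g}).$$
The sequence *has gap* $\gamma\in(0,1]$ if $\rho(g)\le e^{-\gamma g}$ for all $g\ge1$.

Suppose the transition operator of a stationary chain has norm at most $1-\gamma$ on mean-zero functions in $L^2(\pi)$. For reversible chains, this says that the absolute spectral gap is at least $\gamma$. Conditioning $f$ on $X_s$ and $f'$ on $X_{s+g}$ gives $\rho(g)\le(1-\gamma)^g$. So the chain has gap $\gamma$, as does any hidden Markov model that it drives.

### 2.2 Additional Notation

All functions are measurable, logarithms are natural unless marked, and $|\cdot|$ is the Euclidean norm on vectors. We write $\pi(\phi)=\int\phi\,d\pi$ and take $\alpha,\beta\in(0,1)$. Throughout,
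$$\ell=\log(16k/\beta).$$

## 3 A General Mechanism

In this section, $X_1,\dots,X_n$ are the records that the mechanism retains, and $n=2^h$. They need not form a Markov chain.

### 3.1 Gaussian Sums on a Quilt Tree

We allow vector-valued queries, which covers procedures such as noisy gradient descent.

> **Algorithm 1: Gaussian Sums** (records $X_1,\dots,X_n$, noise scale $\sigma$)
>
> For $t=1,\dots,k$:
> 1. Receive $\phi_t:\mathcal X\to\mathbb R^d$ with $|\phi_t|\le1$.
> 2. Return $Y_t=\sum_i\phi_t(X_i)+\sigma Z_t$, with a fresh $Z_t\sim N(0,I_d)$.

We call $Y=(Y_1,\dots,Y_k)$ the transcript and $\epsilon^2=k/\sigma^2$ the budget.

**Definition 3.1 (Quilt Tree).** Place $X_1,\dots,X_n$ at the leaves of a complete binary tree. They form a *quilt tree with budget $\epsilon^2$ and error $\delta\le1/e$* if the following holds at every internal node. If the node has $m$ leaves, and its children have leaf sets $A$ and $B$, then
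$$\rho(X_A;X_B)\le\delta^{\,250(1+m\epsilon^2)}. \tag{1}$$

In applications, the discarded records between $A$ and $B$ form the quilt that enforces (1). The condition allows $X_A$ to confine $X_B$ to a set of arbitrarily small probability.

### 3.2 Performance Guarantees

**Theorem 3.2 (Indistinguishability).** Suppose the records form a quilt tree with budget $k/\sigma^2$ and error $\delta$. For every analyst, the transcript of Algorithm 1 is within total variation distance $n^3\delta$ of its transcript on independent records with the same marginals. The same bound holds for the pair $(Y,X_i)$, for each $i$.

Thus any guarantee on the output distribution of a procedure built from these queries transfers from independent data. In particular, we obtain the following.

**Theorem 3.3 (Accuracy).** Let $n\ge30\sqrt k\,\ell/\alpha^2$ and $\sigma=\alpha n/\sqrt{8\ell}$. Suppose the records have marginal $\pi$ and form a quilt tree with budget $k/\sigma^2$ and error $\beta/(2n^3)$. Then the answers $a_t=Y_t/n$ are $(\alpha,\beta)$-accurate.

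The proofs are in Appendix A. The main step makes two sibling blocks independent. For a fixed transcript, we truncate the likelihood and write it as a combination of products of bounded functions of single records. The total weight of this combination is $\exp(\tilde O(1+m\epsilon^2))$, and each product changes its mean by at most $2\rho(X_A;X_B)$. The truncation is itself a combination of such products with constant weight, so induction shows that it removes little probability.

## 4 A Mechanism for Markov Chains

We now find a quilt tree inside a trajectory. Let $j(i)$ be the height of the lowest common ancestor of leaves $i$ and $i+1$. Equivalently, $2^{j(i)-1}$ is the largest power of two dividing $i$.

> **Algorithm 2: Quilt Tree Mechanism** (trajectory $X_1,\dots,X_T$, parameters $k,\alpha,\beta$)
>
> 1. Let $n$ be the least power of two with $n\ge30\sqrt k\,\ell/\alpha^2$.
> 2. Set $\sigma=\alpha n/\sqrt{8\ell}$, $\epsilon^2=k/\sigma^2$ and $u=\lfloor T/(3n)\rfloor$.
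> 3. Set $\tau_1=1$ and $\tau_{i+1}=\tau_i+u\lceil1+2^{j(i)}\epsilon^2\rceil$ for $i<n$.
> 4. Run Algorithm 1 on $X_{\tau_1},\dots,X_{\tau_n}$, and answer $a_t=Y_t/n$.

The mechanism evaluates each query $n$ times. It needs neither the transition kernel nor the value of $\gamma$.

**Theorem 4.1 (Main Theorem).** Algorithm 2 is $(\alpha,\beta)$-accurate for all sequences with gap $\gamma$, provided that
$$T\ \ge\ 3n\left\lceil\frac{250\log(2n^3/\beta)}{\gamma}\right\rceil .$$
The right-hand side is
$$O\!\left(\frac{\sqrt k}{\gamma\alpha^2}\,\log\frac{2k}{\beta}\,\log\frac{2k}{\alpha\beta}\right).$$

**Examples.** At constant accuracy, Example 1 needs one burn-in followed by $\tilde O(\sqrt k)$ relaxation times. If the initial law has density at most $M$ with respect to $\pi$, the failure probability is at most $M\beta$. In Example 2, the walk length falls from $\tilde O(\min\{k,b\sqrt k\})$ to $O(\sqrt k\log^2k)$.

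**Slower Decay.** We also pass the linear barrier when correlations decay at any stretched exponential rate.

**Corollary 4.2.** Fix $\alpha,\beta$ and $a\in(0,1]$. For sequences with $\rho(g)\le\exp(-g^a)$, there is an $(\alpha,\beta)$-accurate mechanism with $T=\tilde O(k^{1/(1+a)})$.

Both proofs are in Appendix B.

## 5 Lower Bounds

The proofs for this section are in Appendix C.

### 5.1 Privacy Alone Is Insufficient

**Theorem 5.1.** For every $T$ there is a stationary reversible chain with gap $1/2$ and the following property. Let $\epsilon_0\in(0,1]$ and $\delta_0\in(0,1/20]$. Let $\tau_1<\dots<\tau_n\le T$ be any times with $n\ge C\log(1/\delta_0)/\epsilon_0$, where $C$ is an absolute constant. Then some $(\epsilon_0,\delta_0)$-differentially private algorithm, given $X_{\tau_1},\dots,X_{\tau_n}$, outputs with probability at least $0.9$ a query whose empirical mean is $1$ and whose population mean is at most $0.01$.

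This applies to the times used by Algorithm 2. Theorem 3.2 therefore cannot extend to all private algorithms.

### 5.2 Optimality

A *seeded sample* is a map $\mathrm{Gen}:\mathcal W\to J^n$ between finite sets, such that each coordinate is uniform on $J$ when the seed is uniform on $\mathcal W$. For $\kappa:J\to\{0,1\}^k$, its *labelled copy* replaces each entry $j$ by $(j,\kappa_j)$. Labelling hides the population from the mechanism and preserves all maximal correlations.

**Theorem 5.2.** Let $|J|\ge10^4n^2$ and $\alpha+\beta\le0.1$. If a mechanism is $(\alpha,\beta)$-accurate for all labelled copies of a seeded sample, then
$$k\le400\,n\log|\mathcal W| .$$

**Corollary 5.3.** Suppose that on every finite state space some mechanism is $(0.04,0.05)$-accurate for all stationary reversible chains of length $T$ with gap $\gamma$. Then
$$k=O\big((1+\gamma T)^2\log(2+\gamma T)\big).$$

This is the quadratic barrier of [SU15], up to a logarithm, applied to a lazy chain. Together with Theorem 4.1, it gives the sample complexity $\tilde\Theta(\sqrt k/\gamma)$. The same tools determine how much randomness a reusable sample must contain.

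**Corollary 5.4.** Fix $\alpha=\beta=1/20$. Let $n$ be a power of two with $30\sqrt k\,\ell/\alpha^2\le n\le k$, and let $|J|=10^4n^2$. The least $\log|\mathcal W|$ for which some seeded sample supports $k$ adaptive queries on all its labelled copies is $\Omega(k/n)$ and $O((k/n)\log^2n)$.

The upper bound uses a quilt tree whose seed length is, up to constants and an additive $\log|J|$, the sum over levels of $\log(1/\rho)$ required by (1). Hence, when $k\gg n\log^2n$, the term $m\epsilon^2$ in (1) cannot be reduced by more than a factor $O(\log^2 n)$.

## 6 Conclusion

A spectral gap suffices for quadratically many adaptive queries, and the relaxation time is the right cost per observation, up to logarithms. We have not determined the logarithmic factors, the best dependence on $\alpha$, or whether Corollary 4.2 is tight for $a<1$. We also do not know whether Gaussian noise on the average of the *entire* trajectory achieves the rate of Theorem 4.1.

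## Appendix A: Quilt Tree Proofs

By conditioning on its coins, we may take the analyst to be deterministic. Then $\phi_t$ is a function of $y_{<t}$. Fix $k$ and $\sigma$, and write $L=\log(1/\delta)\ge1$.

For a block $x=(x_1,\dots,x_m)$, let $S_t=\sum_i\phi_t(x_i)$, and let $p(y\mid x)$ be the density of the transcript of Algorithm 1 run on that block. The marginal of $X_i$ is $\pi_i$, and $\pi_A=\bigotimes_{i\in A}\pi_i$.

### A.1 Independent Records

**Lemma A.1 (Information).** Let $X_1,\dots,X_m$ be independent, and let $X'$ be a copy of $X$ independent of $Y$. Put $H=(1+22m\epsilon^2)L$. For every event $\mathcal E$,
$$P((Y,X)\in\mathcal E)\le2\delta+e^{H}P((Y,X')\in\mathcal E).$$

*Proof.* Let $x,x'$ differ in one record, and draw $Y$ from $p(\cdot\mid x')$. The likelihood ratio is
$$\Lambda=\frac{p(Y\mid x)}{p(Y\mid x')}=\exp\sum_t\Big(\langle v_t,Z_t\rangle-\tfrac12|v_t|^2\Big),$$
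where $v_t$ depends only on $Y_{<t}$ and $|v_t|\le2/\sigma$.

Multiply $\Lambda$ by $\exp\sum_t(w_tZ_t'-w_t^2/2)$, where $w_t^2=4/\sigma^2-|v_t|^2$ and the $Z'_t$ are fresh standard normals. The product has conditional mean $\Lambda$ given $Y$. Its law is that of $e^{2\epsilon G-2\epsilon^2}$, with $G$ standard normal.

Gaussian hypercontractivity [Nel73] states that the Ornstein–Uhlenbeck operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$, for $q\ge2$. Applying it to $e^{aG-a^2/2}-1$ with $a=s\sqrt{q-1}$ gives
$$\|e^{sG-s^2/2}-1\|_q^2\le e^{(q-1)s^2}-1 .$$
With $q=2L$ and $s=2\epsilon$, Jensen's inequality now yields
$$E|\Lambda-1|^{2L}\le(e^{8L\epsilon^2}-1)^L. \tag{2}$$

Let $p_i$ be the density of $Y$ given $X_{\le i}$, and put $R_i=p_i/p_{i-1}$. Given $(Y,X_{<i})$, the record $X_i$ has density $R_i$ with respect to $\pi_i$. Therefore
$$c_i:=E[R_i\mid Y,X_{<i}]=1+\int(R_i-1)^2\,d\pi_i .$$
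We have
$$E(c_i-1)^L\le E_{X_{\le i}}\int p_{i-1}\Big|\frac{p_i}{p_{i-1}}-1\Big|^{2L}dy\le(e^{8L\epsilon^2}-1)^L .$$
The first step is Jensen's inequality. For the second, $(p_i,p_{i-1})$ is a mixture of pairs $(p(\cdot\mid x),p(\cdot\mid x'))$ that differ only in record $i$. The map $(a,b)\mapsto b|a/b-1|^{2L}$ is jointly convex, so (2) applies.

Let $\bar c$ be the average of the $c_i$. By the inequalities of Minkowski and Markov, with probability at least $1-\delta$,
$$\bar c\le1+e\,(e^{8L\epsilon^2}-1)\le e^{8eL\epsilon^2}.$$
In that case $\prod_ic_i\le\bar c^{\,m}\le e^{22m\epsilon^2L}$. Also, $\prod_i(R_i/c_i)$ has mean one, so it exceeds $e^L$ with probability at most $\delta$.

Thus $p(Y\mid X)/p_0(Y)=\prod_iR_i\le e^H$ except with probability $2\delta$. A change of measure finishes the proof. ∎

Given predictions $M_t=M_t(y_{<t})\in\mathbb R^d$, define
$$\Delta_t=S_t-M_t,\qquad U=\frac1{\sigma^2}\sum_t\langle y_t-M_t,\Delta_t\rangle,\qquad V=\frac1{\sigma^2}\sum_t|\Delta_t|^2 .$$
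The predictions are used only in the analysis and may depend on the marginals.

**Lemma A.2 (Prediction).** Let $X_1,\dots,X_m$ be independent, and let $\sigma^2\ge8m$. Put $K=80(1+m\epsilon^2)L$. For every analyst there are predictions such that $P(|U|>K)\le6\delta$.

*Proof.* Start from $\nu_{i,1}=\pi_i$, and set
$$M_t=\sum_i\nu_{i,t}(\phi_t),\qquad d\nu_{i,t+1}\propto e^{\langle y_t-M_t,\,\phi_t\rangle/\sigma^2}\,d\nu_{i,t}.$$
Define the potential $\Psi_t=\sum_i\log\frac{d\nu_{i,t+1}}{d\pi_i}(X_i)$, so that $\Psi_0=0$.

**The potential is small.** For each fixed transcript, $e^{\Psi_k}$ integrates to one against $\bigotimes_i\pi_i$. By Markov's inequality and Lemma A.1,
$$P(\Psi_k>H+L)\le3\delta. \tag{3}$$

**The potential controls the prediction error.** Condition on $X$ and $Y_{<t}$. Draw $X_i'\sim\nu_{i,t}$ independently, put $\Delta'=\sum_i\phi_t(X_i')-M_t$, and write $E'$ for expectation over these draws. The update rule gives
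$$e^{-(\Psi_t-\Psi_{t-1})}=E'\exp\big(\langle Y_t-M_t,\ \Delta'-\Delta_t\rangle/\sigma^2\big).$$
Substituting $Y_t-M_t=\Delta_t+\sigma Z_t$ and integrating over $Z_t$, we get
$$E_{Z_t}\,e^{-(\Psi_t-\Psi_{t-1})}=e^{-|\Delta_t|^2/(2\sigma^2)}\;E'e^{|\Delta'|^2/(2\sigma^2)}. \tag{4}$$

We claim that the last expectation is at most $e^{4m/\sigma^2}$. By symmetrization, it suffices to bound $E\exp(|\sum_ir_iw_i|^2/(2\sigma^2))$ for independent signs $r_i$ and fixed vectors with $|w_i|\le2$. Use $e^{|v|^2/2}=Ee^{\langle G,v\rangle}$ for a standard Gaussian vector $G$, and then $\cosh z\le e^{z^2/2}$. This gives the bound
$$\det(I-Q)^{-1/2},\qquad Q=\sigma^{-2}\sum_iw_iw_i^{\top}.$$
Since $\operatorname{tr}Q\le4m/\sigma^2\le1/2$, the bound is at most $e^{\operatorname{tr}Q}$, which proves the claim.

Iterating (4) gives $Ee^{V/2-\Psi_k}\le e^{4m\epsilon^2}$. Together with (3), this shows that, except with probability $4\delta$,
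$$V/2\le H+2L+4m\epsilon^2\le(3+26m\epsilon^2)L .$$

Finally, $U=V+N$ with $N=\sigma^{-1}\sum_t\langle Z_t,\Delta_t\rangle$. Since $Ee^{\pm N-V/2}=1$, we have $|N|\le V/2+L$ except with probability $2\delta$. Outside all these events, $|U|\le3V/2+L\le K$. ∎

### A.2 Cutting at a Quilt

A *product test* is a function $F(y,x)=\prod_jf_j(y,x_j)$ with complex factors satisfying $|f_j|\le1$. For two laws on the same block, define
$$\mathcal D(\mu,\mu')=\sup\big|E_\mu F(Y,X)-E_{\mu'}F(Y,X)\big|,$$
where the supremum is over analysts and product tests. This quantity satisfies the triangle inequality. It is at least twice the total variation distance between the two laws of $(Y,X_j)$, for every analyst and every $j$.

**Lemma A.3 (Independent Blocks).** For disjoint blocks $A$ and $B$,
$$\mathcal D(\mu_A\otimes\mu_B,\ \pi_A\otimes\pi_B)\le\mathcal D(\mu_A,\pi_A)+\mathcal D(\mu_B,\pi_B).$$

*Proof.* Fix $x_B$. An analyst querying $A$ alone can simulate the game on $A\cup B$ by adding $\sum_{j\in B}\phi_t(x_j)$ to each answer. A product test for the simulated game is a product test on $A$. So replacing $\mu_A$ by $\pi_A$ changes its mean by at most $\mathcal D(\mu_A,\pi_A)$. Average over $x_B$, and then treat $B$ in the same way. ∎

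**Lemma A.4 (One Quilt).** Let $\mu$ be the law of a block $A\cup B$ of $m$ records, with $A,B$ disjoint. Suppose that (1) holds and $\sigma^2\ge8m$. With $\mu^\times=\mu_A\otimes\mu_B$,
$$\mathcal D(\mu,\pi_{A\cup B})\le4\,\mathcal D(\mu^\times,\pi_{A\cup B})+13\delta .$$

*Proof.* Write $D=\mathcal D(\mu^\times,\pi_{A\cup B})$. Fix an analyst and a product test $F$. Take the predictions and the number $K$ that Lemma A.2 provides for the law $\pi_{A\cup B}$.

Let $q(y)$ be the probability density of a transcript in which $y_t\sim N(M_t,\sigma^2I_d)$ given the past. Expanding the squares gives
$$p(y\mid x)=q(y)\,e^{U}e^{-V/2}. \tag{5}$$

**A cutoff.** Let $\chi=(2K)^{-1}\mathbf 1_{[-2K,2K]}*\mathbf 1_{[-K,K]}$. It takes values in $[0,1]$ and equals one on $[-K,K]$.

By Plancherel and Cauchy–Schwarz, a convolution $f*f'$ of square-integrable functions has the form $\int e^{\mathrm i\theta z}w(\theta)\,d\theta$ with $\|w\|_1\le\|f\|_2\|f'\|_2$. Apply this to the two indicators, and then to the two indicators multiplied by $e^z$. We obtain
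$$\chi(z)=\int e^{\mathrm i\theta z}w_0(\theta)\,d\theta,\qquad e^z\chi(z)=\int e^{\mathrm i\theta z}w_1(\theta)\,d\theta,$$
with $\|w_0\|_1\le\sqrt2$ and $\|w_1\|_1\le e^{3K}/(4K)\le e^{3K}/4$.

For fixed $y$, the queries and predictions are fixed, so $U$ is a sum of functions of single records. Hence $e^{\mathrm i\theta U}$ is a product test. The first representation and Lemma A.2 give
$$E_{\mu^\times}[1-\chi(U)]\le6\delta+\sqrt2\,D. \tag{6}$$

**The truncated likelihood.** For independent standard Gaussian vectors $G_t$,
$$e^{-V/2}=E_G\exp\Big(\frac{\mathrm i}{\sigma}\sum_t\langle G_t,\Delta_t\rangle\Big).$$
This is an average of product tests, and products of product tests are product tests. Therefore $F\,\chi(U)\,e^Ue^{-V/2}$ is an integral of product tests with total weight at most $e^{3K}/4$.

For fixed $y$, each such test has the form $f(x_A)f'(x_B)$ with $|f|,|f'|\le1$. Splitting into real and imaginary parts shows that its integrals under $\mu$ and $\mu^\times$ differ by at most $2\rho(X_A;X_B)$. Integrating against $q(y)$, and using (5) and (1), we find
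$$\big|E_\mu[F\chi(U)]-E_{\mu^\times}[F\chi(U)]\big|\le\tfrac12e^{3K}\rho(X_A;X_B)\le\delta/2. \tag{7}$$

**Removing the cutoff.** Applying (7) to the test $F=1$ gives
$$E_\mu[1-\chi(U)]\le E_{\mu^\times}[1-\chi(U)]+\delta/2 .$$
Combining this with (7) and (6),
$$|E_\mu F-E_{\mu^\times}F|\le\delta+2E_{\mu^\times}[1-\chi(U)]\le13\delta+2\sqrt2\,D .$$
Passing from $\mu^\times$ to $\pi_{A\cup B}$ costs a further $D$, and $1+2\sqrt2<4$. ∎

### A.3 Proofs of the Guarantees

*Proof of Theorem 3.2.* We may assume that $\sigma^2\ge8n$. Indeed, a query can be simulated by asking it $r$ times with noise variance $r\sigma^2$ and averaging the answers. This leaves $k/\sigma^2$ unchanged, and the old transcript is a function of the new one.

Let $D_j$ be the largest value of $\mathcal D(\mu_A,\pi_A)$ over the leaf sets $A$ of nodes at height $j$. Then $D_0=0$, and Lemmas A.3 and A.4 give $D_j\le8D_{j-1}+13\delta$. Hence
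$$D_h\le\tfrac{13}{7}\,8^h\delta\le2n^3\delta .$$
The total variation distances in the theorem are at most $D_h/2$. ∎

*Proof of Theorem 3.3.* Failure is an event determined by the transcript. By Theorem 3.2, it suffices to bound its probability by $\beta/2$ for independent records. The parameters satisfy
$$\epsilon^2=\frac{8k\ell}{\alpha^2n^2}\le\frac{\alpha^2}{112\,\ell},\qquad\alpha^2n\ge30\ell. \tag{8}$$

Apply Lemma A.1 with $\beta/8$ in place of $\delta$, so that $H\le\ell+\alpha^2n/5$. Let $\mathcal E$ be the event that the empirical mean of some query differs from its population mean by more than $\alpha/2$. Hoeffding's inequality for the independent copy gives
$$P(\mathcal E)\le\beta/4+2k\,e^{H-\alpha^2n/2}\le\beta/4+2ke^{-8\ell}\le3\beta/8 .$$
The probability that some noise term $|\sigma Z_t/n|$ exceeds $\alpha/2$ is at most $2ke^{-\ell}=\beta/8$. ∎

## Appendix B: Markov Chain Proofs

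*Proof of Theorem 4.1.* Since $h\le\log_2(60\sqrt k\,\ell/\alpha^2)$ and $\ell>2$, inequality (8) gives
$$h\epsilon^2\le\frac{7+2\ell}{112\,\ell}<1 .$$
Exactly $n/2^j$ indices $i<n$ have $j(i)=j$. Thus
$$\tau_n\le1+u\sum_{j=1}^h\frac n{2^j}\,(2+2^j\epsilon^2)=1+u\,(2n-2+nh\epsilon^2)\le3nu\le T,$$
so the subsample fits in the trajectory.

Let $\delta=\beta/(2n^3)$. The hypothesis on $T$ gives $\gamma u\ge250\log(1/\delta)$. The two children of a node with $m$ leaves are at least $u(1+m\epsilon^2)$ steps apart. Their maximal correlation is therefore at most $e^{-\gamma u(1+m\epsilon^2)}$, which gives (1). Now apply Theorem 3.3. ∎

*Proof of Corollary 4.2.* Let $n$ be the least power of two with $n\ge30k^{1/(1+a)}\ell/\alpha^2$, and take $\sigma$ as in Theorem 3.3. At height $j$, use the spacing
$$g_j=\Big\lceil\big(250(1+2^j\epsilon^2)\log(2n^3/\beta)\big)^{1/a}\Big\rceil .$$
Then (1) holds with error $\beta/(2n^3)$. The quantity $2^{-j}(2^j\epsilon^2)^{1/a}$ is nondecreasing in $j$, so the total length is
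$$1+\sum_j\frac n{2^j}\,g_j=\tilde O\big(n+(n\epsilon^2)^{1/a}\big).$$
Since $n\epsilon^2=\tilde O(k/n)$, this is $\tilde O(k^{1/(1+a)})$. ∎

## Appendix C: Lower Bound Proofs

*Proof of Theorem 5.1.* For infinitely many $D$, there are $D$-regular graphs of arbitrarily large girth whose nontrivial normalized eigenvalues have absolute value at most $2/\sqrt D$ [LPS88]. Take $D\ge20T$ and girth greater than $2T$. Make the graph so large that each ball of radius $T$ contains at most $1\%$ of the vertices. The stationary walk has gap $1/2$, and with probability at least $0.95$ it never backtracks.

Let $r=\lfloor n/2\rfloor$. On input $x_1,\dots,x_n$, each pair $(x_i,x_{i+r})$ with $i\le r$ looks for a non-backtracking path of length $\tau_{i+r}-\tau_i$ between its two entries. By the girth bound, there is at most one. If it exists, the pair votes for the vertex $\tau_r-\tau_i$ steps along it. When the walk does not backtrack, all $r$ pairs vote for $X_{\tau_r}$.

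We release the winner by propose-test-release [DL09]. Let $c$ be the largest vote count. If $c+\mathrm{Lap}(1/\epsilon_0)>3r/4$, output the indicator of the ball of radius $T$ around the winner, breaking ties arbitrarily. Otherwise output the zero query.

Changing one record changes at most one vote, so $c$ has sensitivity one. If $c>r/2+1$ on either of two neighboring inputs, they have the same winner, and privacy follows from that of the Laplace mechanism. Otherwise, each input gives a nonzero output with probability at most $e^{-\epsilon_0(r/4-1)}$. This is at most $\delta_0$ when $C$ is large enough, so the algorithm is $(\epsilon_0,\delta_0)$-private.

When $c=r$, the test fails with probability at most $\delta_0\le0.05$. The ball around $X_{\tau_r}$ contains the whole trajectory and has stationary measure at most $0.01$. ∎

*Proof of Theorem 5.2.* Clip the answers to $[0,1]$, and choose the labels $\kappa$ uniformly at random. Let $W$ be the true seed, and let $J_w$ be the set of entries of $\mathrm{Gen}(w)$.

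The analyst keeps a distribution $\omega_t$ on $\mathcal W$, initially uniform. In round $t$, it proceeds as follows.

1. Put $h(j)=\omega_t\{w:j\in J_w\}$ and $A=\{j:h(j)\le1/(100n)\}$. Since $\sum_jh(j)\le n$, we have $|J\setminus A|\le100n^2\le|J|/100$.
2. Draw $p$ uniformly from $[0,1]$. Draw independent bits $b_j\sim\mathrm{Bernoulli}(p)$ for $j\in A$, and set $b_j=0$ elsewhere.
3. Ask the query $\phi_t(j,z)=z_t\oplus\kappa_{j,t}\oplus b_j$, and receive the answer $a$.
4. Put $s(w)=a\sum_{j\in J_w\cap A}(b_j-p)$, and set $\omega_{t+1}(w)\propto\omega_t(w)e^{\eta s(w)}$ with $\eta=1/(10n)$.

The population mean of the query is the average of the $b_j$. Accuracy therefore implies
$$E|a-p|\le\alpha+\beta+\frac1{100}+\frac1{2\sqrt{|J|}}\le0.115 .$$

Condition on $W$, the labels of $J_W$, the mechanism's coins and all earlier rounds. For $j\notin J_W$, the bits $\kappa_{j,t}\oplus b_j$ are uniform and independent of $(p,b)$, so condition on these too. Then $a$ is a function of $(b_j)_{j\in J_W\cap A}$.

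Write $f(p)$ for the conditional mean of $a$ given $p$. Differentiating the Bernoulli product measure gives $E[s(W)\mid p]=p(1-p)f'(p)$. Integrating by parts,
$$\int_0^1p(1-p)f'(p)\,dp=\int_0^1(2p-1)f(p)\,dp\ge\frac16-\int_0^1|f(p)-p|\,dp .$$
After removing the conditioning, we get $Es(W)\ge1/6-0.115$.

For $j\in A\setminus J_W$, the term $a(b_j-p)$ has conditional mean zero. At most $n$ other indices contribute, each with $h(j)\le1/(100n)$. Hence
$$E\sum_w\omega_t(w)s(w)=E\sum_{j\in A}h(j)\,a\,(b_j-p)\le0.01 .$$
Also $E\sum_w\omega_t(w)s(w)^2\le n/6$, because $|a|\le1$ and $E\,p(1-p)=1/6$.

Since $|\eta s|\le1$, we may use $e^z\le1+z+z^2$ and $\log(1+z)\le z$. This gives
$$E\log\frac{\omega_{t+1}(W)}{\omega_t(W)}\ge\eta\Big(\frac16-0.115-0.01-\frac1{60}\Big)=\frac1{400n}.$$
The quantity $\log\omega_t(W)$ starts at $-\log|\mathcal W|$ and never exceeds zero. Thus $k\le400n\log|\mathcal W|$. ∎

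*Proof of Corollary 5.3.* Consider the chain that redraws its state from $\pi$ with probability $\gamma$, and otherwise stays put. It is reversible and has gap $\gamma$. By Markov's inequality, with probability at least $0.99$ its trajectory uses at most $n=\lfloor100\gamma T\rfloor+1$ independent draws.

Simulating the trajectory therefore turns the given mechanism into a $(0.04,0.06)$-accurate mechanism for $n$ independent records. Apply Theorem 5.2 with $|J|=10^4n^2$ and $\mathcal W=J^n$ to obtain $k\le400n^2\log(10^4n^2)$. ∎

*Proof of Corollary 5.4.* The lower bound is Theorem 5.2. For the upper bound we use the generator of [INW94]. Every finite set carries a regular multigraph of degree $\lambda^{-O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$, for any $\lambda\le1/2$. Such graphs are powers of constant-degree expanders [HLW06].

Take $\epsilon^2$ as in Theorem 3.3, with $\delta=\beta/(2n^3)$ and $\lambda_j=\delta^{250(1+2^j\epsilon^2)}$. Let $\mathcal W_0=J$, and let $\mathcal W_j$ be the set of directed edges of such a graph on $\mathcal W_{j-1}$ with $\lambda=\lambda_j$.

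Give the root a uniform seed in $\mathcal W_h$. Each node passes the two endpoints of its seed to its children. Every seed is then uniform, and the children of a node at height $j$ have maximal correlation at most $\lambda_j$. So the leaves form a quilt tree, as does every labelled copy, and Theorem 3.3 applies. Finally,
$$\log|\mathcal W_h|=\log|J|+O\Big(\sum_j\log\frac1{\lambda_j}\Big)=O(\log^2n+n\epsilon^2\log n)=O\Big(\frac kn\log^2n\Big).\qquad∎$$
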